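# On the Size of Linear Programs for Hitting Sets of Bundles and Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MINIMUM HITTING SET OF BUNDLES problem (MHSB), one bundle must be chosen from each of $m$ sets so that the union is cheapest. Suppose that a set has at most $N$ bundles and that an element occurs in at most $M$ sets. Angel, Bampis and Gourvès showed that the natural linear program has integrality gap $\alpha=N(1-(1-\frac1N)^M)$, and observed that an LP-based improvement needs another formulation.

We prove that such a formulation must be huge. Fix $N,M\ge2$ and $0<\epsilon\le\frac12$. For large $m$, there is a set system on which every linear program with cost-independent constraints and gap at most $\alpha-\epsilon$ has $\exp(m^{\Omega(\epsilon/\log(1/\epsilon))})$ inequalities. For $N=2$, which covers MIN $k$-SAT, and small $\epsilon$, we show that $\exp(m^{O(\epsilon)})$ inequalities suffice.

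The lower bound comes from a theorem on all finite-valued constraint satisfaction problems. Up to any fixed additive error, every gap of the basic linear program persists for $m^{\Omega(1)}$ Sherali–Adams levels, and for all formulations up to size $\exp(m^{\Omega(1)})$. The previous general bound was $\Omega(\log m/\log\log m)$ levels.

## 1 Introduction

A *set system* consists of finitely many elements and of sets $S_1,\dots,S_m$. Each $S_j$ is a collection of *bundles*, and each bundle is a set of elements. Given nonnegative element costs $c_i$, the MHSB problem asks for one bundle from each set such that the union has minimum cost $OPT$. We bound the number of bundles in a set by $N$, and the number of sets in which an element occurs, its *frequency*, by $M$. We write
$$\alpha=N\bigl(1-(1-1/N)^M\bigr).$$

Angel, Bampis and Gourvès [1] obtained the ratio $\alpha$ by rounding a linear program, and proved that $\alpha$ is its integrality gap. Their concluding remarks point out that an LP-based improvement requires a better formulation. Here we ask whether one exists and how large it must be.

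### 1.1 Related problems and earlier work

MHSB models multiple-query optimization. With $N=2$ and $M=k$ it contains MIN $k$-SAT, and $\alpha$ becomes the ratio $2(1-2^{-k})$ of Bertsimas et al. [5]. Avidor and Zwick [2] beat this ratio for $k=2,3$ by semidefinite programming.

MHSB is also a constraint satisfaction problem (CSP) whose variables are the sets. Fernandez de la Vega and Kenyon-Mathieu [8] obtained Sherali–Adams gaps for MAX CUT by propagating values with noise in a sparse graph. Charikar et al. [7] reached $m^{\Omega(1)}$ levels for MAX CUT, unique games and several other problems by means of local Euclidean embeddings. Lee [12] adapted their method to a directed cut problem. For an *arbitrary* CSP, the best bound known to us is that of Ghosh and Tulsiani [9]: gaps of the basic LP survive $\Omega(\log m/\log\log m)$ levels.

Chan et al. [6] and Kothari et al. [11] turned lower bounds on levels into lower bounds on the size of all formulations; see also [3] for vertex cover. Applied to [9], this gives only a quasi-polynomial bound. Exponential lower bounds have recently been derived from bounded independence [15], but Theorem 4 below rules out bounds of that strength near $\alpha$ when $N=2$.

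In the other direction, Hopkins et al. [10], building on O'Donnell and Schramm [13], showed that $m^\delta$ levels beat the ratio $1/2$ for MAX CUT. Their gain is exponentially small in a power of $1/\delta$.

### 1.2 Contribution

We show that every fixed gap of the basic LP of a finite-valued CSP persists, up to a fixed error $\epsilon$, for $m^\delta$ levels and for all formulations of size $\exp(m^\delta)$. Here $\delta=\Omega(\epsilon/\log(1/\epsilon))$. Consequently, for fixed $N,M\ge2$, the number $\alpha$ is exactly the best constant ratio that cost-independent linear programs of size $\exp(m^{o(1)})$ can guarantee for MHSB.

For $N=2$, and also for MAX CUT, we prove an upper bound with $\delta=O(\epsilon)$. This determines the exponent for these problems up to a factor $O(\log(1/\epsilon))$.

Two ideas are involved. First, a graph lift reduces every CSP to a single task, that of finding locally consistent random bits that rarely differ across an edge. Second, we solve this task by a percolation process with signed weights. Rounding a Euclidean embedding turns a loss $\tau$ in correlation into an error $\sqrt\tau$, whereas our process has error $\tau$. This is why the exponent is nearly optimal.

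### 1.3 Organization of the paper

Section 2 derives the lower bounds from a lemma on random bits, which is proved in Section 3. Section 4 contains the upper bounds, and Section 5 concludes. Two auxiliary proofs are deferred to the appendix.

## 2 Inapproximability by linear programs

### 2.1 Relaxations

Let $\Omega$ be a finite domain with $|\Omega|\ge2$. Let $\Gamma$ be a finite family of $[0,1]$-valued functions on $\Omega$, each of arity at most $r$. A *constraint* applies a function of $\Gamma$ to distinct variables. An *instance* $I$ is a list of constraints with nonnegative weights summing to 1. The weighted cost of an assignment $z$ is $I(z)$, and its minimum is $OPT(I)$. Maximization problems are covered by replacing each function $f$ with $1-f$.

The *basic LP* chooses a distribution on the values of each variable, and a distribution on the assignments of each constraint, with matching one-variable marginals. Its minimum expected cost is $BLP(I)$. It always has a rational optimal solution.

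A *$d$-local distribution* gives a distribution on the assignments of every set of at most $d$ variables, consistently under taking marginals. For $d\ge r$, the minimum expected cost of such a distribution is $SA_d(I)$, the value of level $d$ of the Sherali–Adams hierarchy.

Following [6], a *formulation* on $m$ variables consists of a polyhedron $P$, a point $p_z\in P$ for each assignment, and an affine function $L_I$ for each instance, such that $L_I(p_z)=I(z)$. Its *value* on $I$ is $\inf_P L_I$. Its *size* is the number of inequalities defining $P$.

### 2.2 Sherali–Adams relaxations

Unless stated otherwise, walks never reverse their last step. Given an integer $\ell$, we call a vertex set $H$ of a graph *closed* if it contains every walk of length less than $2\ell$ whose two ends lie in $H$. The *incidence graph* of an instance joins each constraint to its variables.

We need a lemma and a proposition, which are proved later.

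**Lemma 1.** *Let $0<\tau\le\frac12$, and let $d\ge2$, $h\ge100/\tau$ and $\ell\ge20\tau^{-1}\ln h$ be integers. Let $G$ be a finite graph of girth greater than $2\ell$, in which every set of at most $d$ vertices lies in a closed set of at most $h$ vertices. Then there is a $d$-local distribution of bits $(X_u)_{u\in V(G)}$ such that:*

*(a) any set of at most $d$ bits at pairwise distance at least $2\ell$ is independent, with $\Pr[X_u=0]=1/e$;*

*(b) $\Pr[X_u\ne X_v]\le\tau$ for every edge $uv$.*

Let $I_0$ be an instance on $m_0$ variables, with a fixed optimal solution of the basic LP. Make $n$ copies of each variable. A *copy* of a constraint applies the same function to one copy of each of its variables. Its *fractional cost* is the expected cost of the original constraint in the LP solution. Random instances made of such copies are also used in [9].

**Proposition 1.** *There is $c_1\in(0,1]$, depending only on $r$ and $|\Omega|$, with the following property. Let $0<\epsilon\le\frac12$, let $n$ be large, and put $\ell=\lfloor c_1\ln n/\ln(m_0/\epsilon)\rfloor$. Then some instance $I$ made of copies of constraints of $I_0$ satisfies:*

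*(a) $OPT(I)\ge OPT(I_0)-\epsilon$;*

*(b) its average fractional cost is at most $BLP(I_0)+\epsilon/2$;*

*(c) its incidence graph has girth greater than $2\ell$, and every set of $s\le\sqrt n/(7\ell)$ vertices lies in a closed set of at most $7\ell s$ vertices.*

**Theorem 1.** *Suppose that the basic LP of $I_0$ has an optimal solution whose entries are multiples of $1/q$. Let $0<\epsilon\le\frac12$ and $\delta=c\,\epsilon/\ln(m_0/\epsilon)$, for a suitable $c>0$ depending only on $r$, $|\Omega|$ and $q$. For all large $m$, there is an instance $I$ on $m$ variables with*
$$OPT(I)\ge OPT(I_0)-\epsilon,\qquad SA_{\lfloor m^\delta\rfloor}(I)\le BLP(I_0)+\epsilon .$$

*Proof.* Write $[q]=\{1,\dots,q\}$. The LP distribution of a variable $v$ is the image of the uniform distribution under a map $\phi_v:[q]\to\Omega$. Define $\phi_C$ in the same way for a constraint $C$. Since the marginals match, each variable $v$ of $C$ has a permutation $\pi_{C,v}$ of $[q]$ such that
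$$\phi_C(a)_v=\phi_v(\pi_{C,v}(a))\qquad\text{for all }a\in[q]. \tag{1}$$

Take $I$ from Proposition 1, and let $G$ be its incidence graph. Define a lift $\hat G$ on $V(G)\times[q]$ as follows. Above an edge between copies of $C$ and $v$, match the two fibers according to $\pi_{C,v}$. Walks in $\hat G$ project to walks in $G$. Hence $\hat G$ has girth greater than $2\ell$, distinct vertices of a fiber are at distance greater than $2\ell$, and preimages of closed sets are closed.

Put
$$p=q(1-e^{-1})e^{1-q},\qquad \tau=\frac{\epsilon p}{2rq},\qquad \beta=\frac{c_1\tau}{25\ln(m_0/\epsilon)},\qquad d=\lfloor n^\beta\rfloor .$$
For large $n$, any $qd$ vertices of $\hat G$ lie in a closed set of at most $h=7\ell q^2d$ vertices. Moreover $h\ge100/\tau$ and $20\ln h\le\tau\ell$. Lemma 1 therefore gives a $qd$-local distribution of bits on $\hat G$.

Given at most $d$ vertices of $G$, sample the bits on their fibers in independent rounds. A round *succeeds* for a vertex $y$ if exactly one bit of its fiber equals 1. The position of that bit in the first successful round is the *label* of $y$. By (a), each round succeeds with probability $p$, and the label is uniform in $[q]$. A label depends only on the bits of its own fiber, so the labels form a $d$-local distribution.

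Consider an edge $yy'$ of $G$. The two labels correspond under its matching, unless the ends of a lifted edge receive different bits no later than the first success of $y$. By (b), this has probability at most
$$\sum_{j\ge0}(1-p)^j q\tau=\frac{\epsilon}{2r}.$$

Give a copy of $v$ with label $a$ the value $\phi_v(a)$. By (1), the expected cost of each constraint exceeds its fractional cost by at most $\epsilon/2$. Thus $SA_d(I)\le BLP(I_0)+\epsilon$. Finally, take $n=\lfloor m/m_0\rfloor$ and $\delta=\beta/2$, and add unused variables. □

### 2.3 Arbitrary formulations

For $f:\{\pm1\}^n\to\mathbb R_{\ge0}$, let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each. We use the following theorem of Kothari, Meka and Raghavendra [11].

*There are constants $c_0,C_0>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ with the following property. If $f:\{\pm1\}^n\to\mathbb R_{\ge0}$ has mean 1 and $b\ge C_0\log n$, then the matrix with entries $f(g_b(x_1,y_1),\dots,g_b(x_n,y_n))$ has nonnegative rank at least*
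$$2^{\,c_0b\,(\deg_+(f+1/n)-C_0\deg f)}. \tag{2}$$

The next argument is the embedding of [6, 11], written for a general domain.

**Theorem 2.** *Under the assumptions of Theorem 1, and with a smaller $c$, the following holds for all large $m$. For every formulation on $m$ variables of size at most $\exp(m^\delta)$, some instance has optimum at least $OPT(I_0)-\epsilon$ and LP value at most $BLP(I_0)+\epsilon$.*

*Proof.* Apply Theorem 1 with error $\epsilon/2$. We obtain an instance $I$ on $n$ variables and a $d$-local distribution, where $d=n^{\Omega(\epsilon/\ln(m_0/\epsilon))}$. Put $v=BLP(I_0)+\epsilon$. If $OPT(I)\le v$, then $I$ itself, padded with unused variables, is as required. So assume that $OPT(I)>v$.

Let $t=\lceil\log_2|\Omega|\rceil$, and decode each variable from $t$ bits by a surjection $\{\pm1\}^t\to\Omega$. Then $I(z)-v$ becomes a function $f$ of $tn$ bits, with $0<f\le1$ and $\deg f\le rt$. Choosing one encoding for each value gives a $d$-local distribution on the bits. Under it, $f$ has expectation at most $-\epsilon/2$, whereas every nonnegative function of $d$ bits has nonnegative expectation. Let $\bar f\le1$ be the uniform mean of $f$. For large $n$ we get
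$$\deg_+\bigl(f/\bar f+1/(tn)\bigr)>d. \tag{3}$$

Let $b=\lceil C_0\log(tn)\rceil$. Introduce a variable $(i,\xi)$ for each $i\in[n]$ and $\xi\in(\{0,1\}^b)^t$. There are $n^{O(t)}$ such variables, so we may take $n=m^{\Omega(1/t)}$. For $x=(x_1,\dots,x_n)$, let $I_x$ be the copy of $I$ on the variables $(i,x_i)$. For $y=(y_{i,j})$, let $z_y$ give $(i,\xi)$ the value decoded from $(g_b(\xi_j,y_{i,j}))_{j\le t}$.

Up to the factor $\bar f$, the matrix $\bigl(I_x(z_y)-v\bigr)_{x,y}$ is the matrix of the cited theorem. By (2) and (3), its nonnegative rank exceeds $\exp(m^\delta)+1$ if $c$ is small enough.

Suppose that the formulation has value at least $v$ on every $I_x$. By Farkas' lemma, $L_{I_x}-v$ is, on $P$, a nonnegative combination of the constant 1 and the slacks of the inequalities. Evaluating at the points $p_{z_y}$ bounds the nonnegative rank by the size plus one, a contradiction. So some $I_x$ has value less than $v$, while $OPT(I_x)=OPT(I)$. □

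### 2.4 Integrality gap for MHSB

A *formulation of a set system* is a polyhedron $P$ with one variable $x_i$ per element and any number of auxiliary variables. For every choice of one bundle per set, the incidence vector of the union must extend to a point of $P$. Its *gap* is at most $\rho$ if
$$OPT\le\rho\,\inf_P\sum_i c_ix_i$$
for all nonnegative costs. Thus $P$ may depend arbitrarily on the set system, but not on the costs. The program of [1] is a formulation in this sense.

**Theorem 3.** *For all $N,M\ge2$ there is $c>0$ such that the following holds for $0<\epsilon\le\frac12$ and all large $m$. There is a set system with $m$ sets, $N$ bundles per set and frequency $M$, all of whose formulations with gap at most $\alpha-\epsilon$ have size greater than $\exp\bigl(m^{c\epsilon/\ln(1/\epsilon)}\bigr)$.*

*Proof.* Index the bundles of each set by $\mathbb Z_N$. Create one element for each choice of $M$ sets and of one bundle in each of them, and put it in exactly those $M$ bundles. Up to scaling, cost vectors are then the instances of the CSP with functions
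$$f_a(z_1,\dots,z_M)=\mathbf 1[\,z_j=a_j\text{ for some }j\,],\qquad a\in\mathbb Z_N^M .$$
A formulation of the set system is therefore a formulation of this CSP.

Let $I_0$ apply all the $f_a$, with equal weights, to the same $M$ variables. This is the gap instance of [1], and every assignment costs $\alpha/N$. For the constraint $f_a$, use the assignment $(a_1+t,\dots,a_M+t)$ with $t$ uniform in $\mathbb Z_N$. This solution of the basic LP has uniform marginals and costs $1/N$. It is optimal, because $f_a\ge\mathbf 1[z_1=a_1]$.

Apply Theorem 2 with $q=N$ and error $\epsilon'=\epsilon/(2N^2)$. Every smaller formulation has gap at least
$$\frac{\alpha-N\epsilon'}{1+N\epsilon'}\ge\alpha-(\alpha+1)N\epsilon'>\alpha-\epsilon .\qquad\square$$

## 3 Locally consistent percolation

We now prove Lemma 1. Put
$$\lambda=1-\tau,\qquad\gamma=h^{-3},\qquad\eta=h^{-17}.$$

In ordinary percolation, a path of length $L$ is open with probability $\lambda^L$. Long paths matter very little, but they prevent exact consistency. We cancel their effect with small signed weights, and then show that the resulting probabilities remain positive.

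Fix a closed set $H$ with $|H|\le h$, viewed as an induced subgraph. By the girth assumption, walks of length at most $\ell$ from a given vertex have distinct endpoints. Hence, for each $i\ge0$,
$$\text{at most }h^{i+1}\text{ walks in }H\text{ from a given vertex have length in }[i\ell,(i+1)\ell]. \tag{4}$$

A *move* is a walk $P$ in $H$ of one of the following kinds.

- A single edge has weight $w(P)=\lambda$.
- A walk of length $i\ell$, with $i\ge1$, has weight $w(P)=-\lambda^{i\ell}$.
- A walk of length $i\ell+1$, with $i\ge1$, has weight $w(P)=\lambda^{i\ell+1}$.

Moves of the last two kinds are *links*. Since $\lambda^\ell\le h^{-20}$, (4) shows that the links from any vertex have total absolute weight at most $2h^2\lambda^\ell\le\eta$. For an arc (a directed edge) $a$ of $H$, put
$$\theta(a)=1-\sum_{\text{moves }P\text{ starting with }a}w(P)\ \in[\tau-\eta,\tau+\eta].$$
In particular, $\theta(a)\ge1/h$.

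A *diagram* $D$ consists of:

- a nonempty finite tree;
- a map of this tree to $H$ that preserves edges and is injective on each neighborhood;
- a partition of the edges of the tree into paths that map to moves, such that the inner vertices of these paths have degree 2 in the tree.

Diagrams are taken up to isomorphism. They have no nontrivial automorphism. Indeed, an automorphism respects the map to $H$, so it cannot reverse an edge. It therefore fixes a vertex, and local injectivity makes it the identity.

The vertices that are not inner vertices of links are *solid*, and their number is the *size* $|D|$. A *port* is a solid vertex together with an arc leaving its image that the tree does not use at that vertex. We set
$$w(D)=\prod_{\text{moves }P}w(P)\prod_{\text{ports }a}\theta(a).$$
A diagram *covers* the images of its solid vertices. It is *rooted at $u$* when one solid vertex above $u$ is distinguished. For $U\subseteq H$, let $\Lambda_H(U)$ be the total weight of the diagrams that cover some vertex of $U$.

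A *family* is a finite multiset of diagrams. If $D$ has multiplicity $n_D$, the family has weight $\prod_Dw(D)^{n_D}/n_D!$ and size $\sum_Dn_D|D|$. Its *trace* is the set of vertices that it covers.

We state three propositions, deduce the lemma, and then prove them.

**Proposition 2.** *For each $u\in H$, summing over the diagrams rooted at $u$ gives $\sum|w(D)|e^{\gamma|D|}\le2$.*

**Proposition 3.** *The number $\Lambda_H(U)$ is the same for all closed sets $H\supseteq U$ with $|H|\le h$.*

**Proposition 4.** *For each $A\subseteq H$, the families with trace $A$ have positive total weight.*

### Proof of Lemma 1

By Proposition 2, all sums over diagrams or families converge absolutely. The families whose trace avoids $U$ have total weight $\exp(\Lambda_H(H)-\Lambda_H(U))$. By Proposition 4, dividing by $\exp(\Lambda_H(H))$ gives a probability distribution on traces. Let $X$ be the indicator of the trace. Then
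$$\Pr[X_u=0\text{ for all }u\in U]=e^{-\Lambda_H(U)}. \tag{5}$$
For a set $S$ of at most $d$ vertices, choose a closed $H\supseteq S$ with $|H|\le h$. The values (5) for $U\subseteq S$ determine the law of $X$ on $S$. By Proposition 3, these laws do not depend on $H$ and are consistent.

If the vertices of $U$ are at pairwise distance at least $2\ell$, then $U$ is itself closed. Its only diagrams are single vertices of weight 1, so $\Lambda_U(U)=|U|$. This proves (a).

By the girth assumption, an edge $U=\{u,v\}$ is also closed. Its diagrams are two vertices of weight $\tau$ and one edge of weight $\lambda$. Hence $\Lambda_U(U)=1+\tau$, and
$$\Pr[X_u\ne X_v]=2(e^{-1}-e^{-1-\tau})\le\tau .\qquad\square$$

### Proof of Proposition 2

An arc *continues* a walk $P$, written $b\succ P$, if it leaves the last vertex of $P$ without reversing the last step. A *branch* at an arc $a$ is a finite object defined recursively. It is either a stop, of weight $\theta(a)$, or a move $P$ starting with $a$ together with a branch at every $b\succ P$. Weights multiply. A diagram rooted at $u$ is precisely a choice of one branch at each arc leaving $u$, and its size is one plus its number of moves.

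Let $\kappa=1-\tau/2$. Let $\varphi(a)$ be the sum of $\kappa^{|W|-1}$ over the walks $W$ in $H$ that start with $a$. Then
$$\varphi(a)=1+\kappa\sum_{b\succ a}\varphi(b).$$
By (4) and $\kappa^\ell\le h^{-10}$, the sum of $\varphi$ over the arcs leaving any vertex is at most $2h$. Put $\zeta=e^{\gamma+4\gamma h}$. Then $\zeta\le1+\tau/2$, so $\lambda\zeta\le\kappa$.

Let $Z(a)$ be the total absolute weight of the branches at $a$, with an extra factor $e^\gamma$ per move. We claim that
$$Z(a)\le1+2\gamma\varphi(a). \tag{6}$$
It suffices to prove this for branches of bounded height, by induction on the height. A stop contributes at most $\tau+\eta$. Branches that start with a link contribute at most $\eta\zeta\le2\eta$. Branches that start with the edge $a$ contribute at most
$$\lambda e^\gamma\exp\Bigl(2\gamma\sum_{b\succ a}\varphi(b)\Bigr)\le\lambda e^\gamma+2\gamma\lambda\zeta\sum_{b\succ a}\varphi(b)\le\lambda+\tfrac32\gamma+2\gamma(\varphi(a)-1).$$
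Since $3\eta\le\gamma/2$, these bounds give (6). Multiplying over the arcs leaving $u$, and including $e^\gamma$ for the root, we obtain at most $\zeta\le2$. □

### Proof of Proposition 3

We first show that the total signed weight $Y(a)$ of the branches at $a$ equals 1. By the definition of $\theta$,
$$Y(a)-1=\sum_{P\text{ starting with }a}w(P)\Bigl(\prod_{b\succ P}Y(b)-1\Bigr).$$
Let $\rho=\max_a|Y(a)-1|/\varphi(a)$. By (6) and telescoping, the term in parentheses has absolute value at most $\zeta\rho\sum_{b\succ P}\varphi(b)$. Therefore
$$|Y(a)-1|\le\rho(\varphi(a)-1)+4h\eta\rho\le\rho\bigl(\varphi(a)-\tfrac12\bigr)$$
for every $a$, which forces $\rho=0$.

Let $\mathbb T_u$ be the tree of all walks of $G$ from $u$, where a walk lies above its endpoint. A diagram rooted at $u$ embeds uniquely in $\mathbb T_u$. Let $T(D)\subseteq\mathbb T_u$ be its set of solid vertices above $U$. Since diagrams have no automorphisms,
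$$\Lambda_H(U)=\sum_{u\in U}\ \sum_{D\text{ rooted at }u}\frac{w(D)}{|T(D)|}.$$
So it suffices to show that the signed law of $T(D)$ does not depend on $H$.

For a finite set $T$ of vertices above $U$ that contains the root, put
$$\chi(T)=\sum_{D:\ T\subseteq T(D)}w(D).$$
By inclusion–exclusion, these numbers determine the law of the intersection of $T(D)$ with any finite set. By absolute convergence, they determine the law of $T(D)$.

Let $F$ be the smallest subtree of $\mathbb T_u$ containing $T$. Cut $F$ into paths, called *segments*, at the vertices of $T$ and at the vertices of degree at least 3. We claim that
$$\chi(T)=\begin{cases}\lambda^{|E(F)|}&\text{if every segment has length less than }\ell,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$
The right side does not involve $H$, so this will finish the proof.

*Suppose that $F$ lies above $H$.* In a diagram counted by $\chi(T)$, the ends of all segments are solid. No link leaves a segment at an inner vertex, because inner vertices of links have degree 2. The diagram thus consists of a tiling of each segment by moves, and of an arbitrary branch at each arc that leaves $F$ from a solid vertex. The branches contribute the factor 1.

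The tilings of a segment of length $L$ have total weight $\lambda^L$ times the coefficient of $z^L$ in
$$\Bigl(1-z-\sum_{i\ge1}(z^{i\ell+1}-z^{i\ell})\Bigr)^{-1}=\frac{1-z^\ell}{1-z}=1+z+\dots+z^{\ell-1}.$$
This gives (7).

*Suppose that $F$ does not lie above $H$.* Then $\chi(T)=0$, and we must find a segment of length at least $\ell$. Assume there is none. Take a component of the part of $F$ that is not above $H$, and add its neighbors in $F$. In the resulting tree, the leaves lie above $H$ and no other vertex does.

Each path of this tree whose inner vertices have degree 2 is contained in a segment. Either the tree is such a path, or two of its leaves are joined by such paths to the same branching vertex. In both cases two leaves are at distance less than $2\ell$. The path between them projects to a walk that leaves $H$, which contradicts closedness. □

### Proof of Proposition 4

The argument is in the spirit of cluster expansions in statistical mechanics. A *cluster* is a diagram without links, and its weight is positive. Deleting the edges and inner vertices of all links turns a family into a family $\mathcal C$ of clusters with the same size and trace. We group the families according to $\mathcal C$.

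Make the clusters of $\mathcal C$ distinguishable. A *join* consists of two ports of different clusters and a link that connects them through these ports. If the ports are $a,b$ and the link is $P$, the join has weight $w(P)/(\theta(a)\theta(b))$. Call a set $\mathcal J$ of joins *admissible* if it uses distinct ports and forms a forest on the clusters.

Gluing along admissible sets produces exactly the families in the group of $\mathcal C$. Let $n_C$ denote the multiplicities in $\mathcal C$. Because diagrams have no automorphisms, a family with multiplicities $n_D$ is produced by exactly $\prod_Cn_C!/\prod_Dn_D!$ admissible sets. The total weight of the group is therefore
$$w(\mathcal C)\sum_{\mathcal J\text{ admissible}}\ \prod_{J\in\mathcal J}w(J). \tag{8}$$

Suppose that $\mathcal C$ has size at most $h^6$. It then has at most $h^7$ ports, and all possible joins together have absolute weight at most $h^{14}\cdot\eta\cdot h^2=1/h$. The empty set contributes 1 to the sum in (8). The other terms have total absolute value at most $e^{1/h}-1\le\frac12$. Hence (8) is at least $w(\mathcal C)/2>0$.

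One such $\mathcal C$ with trace $A$ consists of one single-vertex cluster for each vertex of $A$. It has at most $h^2$ ports, so its weight is at least $h^{-h^2}$. The families with trace $A$ and size at most $h^6$ thus contribute at least $\frac12h^{-h^2}$.

By Proposition 2, the families of size greater than $h^6$ have total absolute weight at most
$$e^{-\gamma h^6}\exp\Bigl(\sum_D|w(D)|e^{\gamma|D|}\Bigr)\le e^{2h-h^3}<\tfrac12h^{-h^2},$$
since $h\ge200$. □

## 4 About MIN $k$-SAT

When $N=2$, the exponent in Theorem 3 is nearly optimal. The following lemma combines the walk argument of O'Donnell and Schramm [13] with the spectral rounding of Trevisan [14]. It is proved in the appendix.

**Lemma 2.** *Consider weighted equations $z_u=\sigma z_v$, with $u\ne v$ and $\sigma\in\{\pm1\}$, on $m\ge2$ variables in $\{\pm1\}$. Let $W>0$ be their total weight, let $0<\nu\le1/800$, and let $d\ge3m^{800\nu}/\nu$. If some $d$-local distribution violates an expected weight of at most $\nu W$, then some assignment satisfies $Q(z):=\sum w\,\sigma z_uz_v\ge W/4$.*

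**Theorem 4.** *Let $N=2$ and $M\ge2$, so that $\alpha=2(1-2^{-M})$. There are $\epsilon_0,C>0$, depending on $M$, such that the following holds for $0<\epsilon\le\epsilon_0$ and all large $m$. Every set system with these parameters and $m$ sets has a formulation of size at most $\exp(m^{C\epsilon})$ with gap at most $\alpha-\epsilon$.*

*Proof.* Put $\nu=2^{M+2}\epsilon$ and $d=\lceil3m^{800\nu}/\nu\rceil$. The formulation describes a $d$-local distribution on the choices of bundles, and $x_i$ is the probability that element $i$ is bought. Its size is at most $(2m+1)^d$, as required.

An element lying in every bundle of some set adds the same amount to $OPT$ and to the LP value, so we may remove it. We also remove the elements that lie in no bundle. Each remaining element is a clause of at most $M$ literals on distinct variables. Let $V$ be the LP optimum, and suppose that $OPT>(\alpha-\epsilon)V$. Let $y_i$ and $y_i^-$ be the largest and smallest probabilities of a literal of clause $i$.

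Draw $t$ uniformly in $(0,\frac12)$. Round each literal probability to 0 if it is below $t$, to 1 if it is above $1-t$, and to $\frac12$ otherwise. This rounding is monotone and preserves expectations. Let $\bar y_i$ be the rounded value of $y_i$. Call a clause *full* if it has $M$ literals, all rounded to $\frac12$. Let $W$ be the cost of the full clauses, and $R$ the cost of the other clauses with $\bar y_i>0$.

Assign the variables rounded to $\frac12$ uniformly at random. A full clause is then satisfied with probability $\alpha\bar y_i$. A clause counted in $R$ is satisfied with probability at most $\alpha\bar y_i-2^{-M}$. Thus, for every $t$,
$$g:=\alpha\sum_ic_i\bar y_i-OPT\ \ge\ 2^{-M}R. \tag{9}$$
Averaging over $t$ gives $\mathbf Eg+\alpha\sum_ic_i(x_i-y_i)<\epsilon V$, where both terms are nonnegative. It follows that
$$V>0,\qquad\mathbf Eg\le\epsilon V,\qquad\mathbf ER\le2^M\epsilon V,\qquad\sum_ic_i(x_i-y_i)\le\epsilon V .$$
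The difference $y_i-y_i^-$ is at most the probability that clause $i$ is counted in $R$. Hence
$$\sum_ic_i(x_i-y_i^-)\le2^{M+1}\epsilon V. \tag{10}$$

Since $\sum_ic_i\bar y_i\le W/2+R$, we also have $\mathbf EW\ge3V/2$ for small $\epsilon$. We can therefore fix $t$ with $W\ge V+g/(2\epsilon)$. By (9),
$$R\le2^{M+1}\epsilon W,\qquad OPT\ge\alpha W/2-2\epsilon W. \tag{11}$$

For each pair of literals in a full clause $i$, write the equation that they are equal, with weight $c_i$. The local distribution violates it with probability at most $2(x_i-y_i^-)$. By (10) and $W\ge V$, the violated fraction of the total weight is at most $\nu$. Lemma 2 gives an assignment $z$ with $Q(z)\ge W/4$.

Now choose a uniform sign $\xi$. Assign each variable $u$ rounded to $\frac12$ independently, with mean $\xi\beta z_u$, where $\beta^2=2^{-M-3}$. If the literals of a full clause have signs $s_1,\dots,s_M$ under $z$, the clause is false with probability $2^{-M}\prod_j(1-\xi\beta s_j)$. Averaging over $\xi$ removes the terms of odd degree. The expected cost of the false full clauses is thus at least
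$$2^{-M}\bigl(W+\beta^2Q(z)-2^M\beta^4W\bigr)\ge2^{-M}W+4^{-M-3}W .$$
Hence $OPT\le\alpha W/2-4^{-M-3}W+R$. This contradicts (11) for small $\epsilon$. □

The same tools apply to MAX CUT.

**Corollary 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and all large $m$. The least size of a formulation with ratio $\frac12+\epsilon$ for weighted MAX CUT on $m$ vertices lies between $\exp(m^{c\epsilon/\ln(1/\epsilon)})$ and $\exp(m^{C\epsilon})$.*

*Proof.* For the lower bound, let $I_0$ be the complete graph on $\lceil1/\epsilon\rceil+1$ vertices, with the uncut fraction as its cost. Then $OPT(I_0)\ge(1-\epsilon)/2$, and $BLP(I_0)=0$ with $q=2$. Theorem 2 with error $\epsilon/8$ gives a ratio of at most $(\frac12+\frac{5\epsilon}8)/(1-\frac\epsilon8)<\frac12+\epsilon$.

For the upper bound, use the Sherali–Adams level of Lemma 2 with $\nu=2\epsilon$. If the relaxation cuts at least a fraction $1-2\epsilon$ of the weight, the lemma gives a cut of relative weight $5/8$. Otherwise a cut of relative weight $\frac12$ suffices. □

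## 5 Concluding remarks

For fixed $N$ and $M$, no cost-independent formulation of size $\exp(m^{o(1)})$ improves the ratio of [1] by a constant. The basic LP is optimal in the same sense for every finite-valued CSP.

Two questions remain open. For $N=2$, our lower and upper exponents differ by a factor $O(\log(1/\epsilon))$. For $N\ge3$ we have proved only the lower bound, since Lemma 2 is specific to two values. It would be interesting to know whether size $\exp(m^{O(\epsilon)})$ suffices there too.

## Appendix

### Proof of Proposition 1

Let $\Delta=\lceil4m_0\epsilon^{-2}\ln(2|\Omega|)\rceil$ and $K=e2^r(m_0+\Delta)$. Since $\ln(10K)=O(\ln(m_0/\epsilon))$, we can choose $c_1$ so that $n^{1/(8\ell)}\ge10K$.

Sample $\Delta n$ constraints independently. For each one, draw a constraint of $I_0$ according to its weight, and then a uniform copy of each of its variables.

Under a fixed assignment of all the copies, a sample has expected cost at least $OPT(I_0)$. By Hoeffding's inequality, the average cost falls below $OPT(I_0)-\epsilon/2$ with probability at most $e^{-\Delta n\epsilon^2/2}$. A union bound over the $|\Omega|^{m_0n}$ assignments shows that, with probability $1-o(1)$, this happens for none of them. Likewise, the average fractional cost is at most $BLP(I_0)+\epsilon/4$ with probability $1-o(1)$.

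Fix $v\le\sqrt n$ vertices of the incidence graph. The constraints among them have at most $rv$ variable positions. Given the original constraints drawn, each position falls in the fixed set independently, with probability at most $v/n$. The probability that some $v$ vertices span at least $(1+\frac1{4\ell})v$ edges is therefore at most
$$\binom{(m_0+\Delta)n}{v}2^{rv}\Bigl(\frac vn\Bigr)^{v+v/(4\ell)}\le\bigl(Kn^{-1/(8\ell)}\bigr)^v\le10^{-v}.$$
So with probability at least $8/9$ there is no such set, for any $1\le v\le\sqrt n$.

The expected number of cycles of length $v$ is at most $((m_0+\Delta)n)^v(r/n)^v\le K^v$. With probability at least $9/10$, there are thus at most $20n^{1/4}$ cycles of length at most $2\ell$.

Fix an outcome with all these properties. Delete one constraint from each short cycle, and give equal weights to the rest. Average costs change by $o(1)$, which proves (a), (b) and the girth bound.

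It remains to close a set of $s\ge1$ vertices, which we do in the standard way (compare [4]). As long as the current set is not closed, add the vertices of a violating walk. This adds fewer than $2\ell$ vertices, and it increases the number of induced edges minus the number of vertices by at least 1. After $3s$ steps we would have $v\le7\ell s\le\sqrt n$ vertices and at least $v+2s>(1+\frac1{4\ell})v$ edges. This is impossible, so the process stops earlier. □

### Proof of Lemma 2

We first claim that every subsystem of weight at least $W/2$ admits a nonzero real vector $y$ on its variables such that
$$\sum w\,(y_u-\sigma y_v)^2\le\tfrac1{32}\sum_u\deg(u)\,y_u^2. \tag{12}$$
Here the sum on the left and the weighted degrees refer to the subsystem.

Consider the ordinary lazy random walk on the subsystem, started from its stationary distribution $\pi$. This walk may backtrack. Let $a_t$ be the expectation of $z_uz_v$ times the product of the signs traversed, where $u,v$ are the ends of a $t$-step walk and $z$ follows the local distribution. At most a fraction $2\nu$ of the subsystem is violated, so $a_1\ge1-2\nu$.

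Run $d-1$ independent $t$-step walks from a common stationary start. Their ends and the start involve at most $d$ variables, so the corresponding signed products are jointly distributed. Each has mean $a_t$. By reversibility, the product of any two has mean $a_{2t}$. Their average has nonnegative variance, and hence
$$a_{2t}\ge a_t^2-\frac2{d-1}\ge a_t^2-\nu m^{-800\nu}.$$

Let $T$ be a power of two in $[96\ln m,192\ln m]$, and put $\rho=(1-\nu)(1-2\nu)\ge e^{-4\nu}$. Then $\rho^T\ge m^{-768\nu}$. We show by induction that $(1-\nu)a_t\ge\rho^t$ for all powers of two $t\le T$. If this holds for some $t\le T/2$, then $a_t^2\ge\rho^T$, so $a_{2t}\ge(1-\nu)a_t^2$, which gives the bound for $2t$. We conclude that $a_T>1/m$.

Let $A$ be the normalized signed adjacency matrix of the subsystem, and let $B=(\mathrm{Id}+A)/2$. If (12) has no solution, the spectrum of $B$ lies in $[0,1-\frac1{64}]$. By the Cauchy–Schwarz inequality,
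$$a_T=\sum_{u,v}\sqrt{\pi_u\pi_v}\,(B^T)_{uv}\,\mathbf E[z_uz_v]\le\|B^T\|_F\le\sqrt m\,e^{-T/64}\le1/m,$$
where $B^T$ is the $T$-th power of $B$. This contradiction proves the claim.

Scale $y$ so that $\max_u|y_u|=1$. Draw $t$ uniformly in $(0,1)$, and put $s_u=\operatorname{sign}(y_u)\mathbf 1[y_u^2\ge t]$. Then
$$\mathbf E|s_u-\sigma s_v|\le|y_u-\sigma y_v|\,(|y_u|+|y_v|).$$
By (12) and the Cauchy–Schwarz inequality, some $t$ gives a nonzero $s$ with
$$\sum w\,|s_u-\sigma s_v|\le\tfrac14\sum_u\deg(u)|s_u|.$$
Let $a$ and $b$ be the weights of the satisfied and violated equations inside the support of $s$. Let $c$ be the weight of the equations with exactly one variable in the support. The last inequality gives $2b+c\le\frac12(a+b+c)$, that is, $a-b\ge\frac12(a+b+c)$.

Starting from the whole system, find such an $s$ and delete all equations that meet its support. Repeat until less than $W/2$ remains. The supports are disjoint. Multiply each partial assignment by an independent uniform sign, and assign the remaining variables uniformly at random. Equations that do not lie inside a single support contribute 0 to $\mathbf EQ$. So $\mathbf EQ$ is the sum of the quantities $a-b$, which is at least half of the deleted weight. Hence $\mathbf EQ\ge W/4$. □
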